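# Exact Efficiency Bounds for Hybrid Trials with Slowly Learned Nuisance Functions under a Graphical Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

External controls can sharpen a randomized trial's estimate of the average treatment effect, and doubly robust estimators collect the full gain when a product of two nuisance errors is $o(n^{-1/2})$. We determine how much of the gain is available at all polynomial error rates. We assume a bounded outcome with nondegenerate variance, mean exchangeability, and a law for the data source and covariates that factorizes over an arbitrary fixed graph, with factors bounded away from zero and infinity. Only the $L_2$ error rates of the fitted nuisance functions are known.

We find the exact limiting minimax mean squared error. It has the form of an efficiency bound for a larger model. In that model, nuisance functions connected through continuous covariates are merged whenever a linear program in their error exponents has value below $1/2$. An explicit, asymptotically normal estimator attains the bound. The bound is a step function of the rates, and for a chain of covariates the steps fall at $n^{-1/4},n^{-1/6},n^{-1/8},\dots$. For fully observed directed diagrams the estimator remains valid, and we prove it optimal in two classes of cases.

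## 1. Introduction

A hybrid trial adds outside control patients to a randomized comparison in order to shorten the confidence interval. Valancius et al. (2023) provide two tools for such trials. The first is a selection diagram, which decides whether internal and external controls are exchangeable given covariates. The second is a limit theorem for cross-fitted doubly robust estimators. These reach the efficiency bound of Li et al. (2023) when the errors in the outcome regression and the study propensity score have product $o(n^{-1/2})$.

Two questions remain. **(1)** Flexible learners may converge more slowly than $n^{-1/4}$. Randomization still guarantees a root-$n$ estimator, but what is then the smallest attainable variance? **(2)** The diagram is set aside once it has supplied an adjustment set. Does it also govern how accurate the learners must be?

We answer both for bounded, positive models in which the diagram is represented by a factorization and the learners are known only through their $L_2$ errors. Theorem 1 gives the exact minimax constant for every such factorization, every reference law and every vector of error exponents. Theorem 3 gives an estimator and confidence intervals that attain it. The classical bound is one step of a staircase. On other steps the product-rate condition fails, yet external outcomes still yield a gain, which can be strictly smaller than the classical one. Under an additional condition on allocation and trial variance, Theorem 2 reduces the existence of this gain to a shortest-path calculation.

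### 1.1 Related Work

Hahn (1998) gives the trial-only bound and Li et al. (2023) the bound with external controls. Xu, Shojaie and Witten (2026) extend the latter to general exchangeable conditional functionals. Efficiency under graphical restrictions is studied by Rotnitzky and Smucler (2020), Phung and Shpitser (2026) and Nabi, Guo and Liu (2026). These classical bounds do not depend on nuisance accuracy. Kopp-Schneider, Calderazzo and Wiesenfarth (2020) show limits on borrowing when external data may be biased. Here exchangeability holds exactly.

Our minimax formulation is the structure-agnostic one of Balakrishnan, Kennedy and Wasserman (2023). That paper, Jin and Syrgkanis (2025) and Gu et al. (2026) determine rates up to constants. Liu, Mukherjee and Robins (2026) show that first-order estimators can be inadmissible in such models. In a hybrid trial the rate is always $n^{-1/2}$, so the constant is the entire question. We know of no earlier exact constant for a general graph and general rates.

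Several ingredients come from elsewhere. Robins and Ritov (1997) showed that classical bounds can be unattainable without smoothness. Products of three or more errors appear in the higher-order theory of Robins et al. (2008). Our lower bound hides dependence in distant binary digits, as do Shah and Peters (2020), and uses parity perturbations over connected sets, as does Evans (2018). The upper bound uses Finner's (1992) inequality and the cluster expansion of statistical mechanics (Friedli and Velenik, 2017). Proving such an inequality tight by linear programming duality follows Friedgut and Kahn (1998).

### 1.2 Outline

Section 2 defines the problem. Section 3 states the bound and its graphical consequences, Section 4 constructs the estimator, and Section 5 gives examples. All proofs are in the Supporting Information.

## 2. Setting

### 2.1 Data Structure

We observe $n$ independent copies of $O=(D,Z,A,Y)$. Here $D=1$ marks trial participants, $D=0$ marks external controls, $Z$ holds baseline covariates, $A$ is the binary treatment and $Y$ is the outcome.

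Write $X=(D,Z)$. Each coordinate of $X$ is either *discrete*, with finitely many values, or *continuous*, with values in $[0,1]$. Let $\mu$ be the product of the uniform probability measures on the coordinates. Norms and inner products are those of $L^2(\mu)$. Put

$$q=\Pr(D=1),\qquad m_1(Z)=E[Y\mid Z,A=1],$$
$$\sigma_1^2(Z)=\operatorname{Var}(Y\mid Z,A=1),\qquad \sigma_0^2(X)=\operatorname{Var}(Y\mid X,A=0).$$

Fix sets of coordinates $F_0,F_1,\dots,F_J$, with $D\notin F_0$.

**Assumption 1.** *Design:* $A=0$ when $D=0$. In the trial, treatment is randomized with known probability $\pi_a(Z)$.

**Assumption 2.** *Factorization:* $X$ has $\mu$-density $p(x)\propto\prod_{j=1}^Jf_j(x_{F_j})$.

**Assumption 3.** *Mean exchangeability:* $E[Y\mid X,A=0]=m_0(X_{F_0})$.

**Assumption 4.** *Boundedness:* $0\le Y\le1$ and, for some finite $L$, we have $1/L\le f_j\le L$ and $\min(\pi_a,1-\pi_a,\sigma_0^2,\sigma_1^2)\ge1/L$.

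With $J=1$, $F_1=(D,Z)$ and $F_0=Z$, this is a bounded version of the model of Li et al. (2023). We call it the *unstructured model*.

A fully observed selection diagram, with its selection nodes merged into a root $D$, also satisfies Assumptions 2 and 3. Its factors are the conditional densities of the nodes, and $F_0$ holds the covariate parents of the outcome. A directed diagram may imply further independences, which we consider in Section 3.3.

### 2.2 Target Parameter

By randomization and consistency of potential outcomes, the average treatment effect in the study population is

$$\tau=\frac1qE\left[DY\left\{\frac{A}{\pi_a(Z)}-\frac{1-A}{1-\pi_a(Z)}\right\}\right].\tag{1}$$

### 2.3 Nuisance Accuracy

Fix exponents $\alpha_0,\dots,\alpha_J\in[0,\infty)$. Fix also a sequence $\gamma_n\to0$ with $n^\epsilon\gamma_n\to\infty$ for every $\epsilon>0$. Fitted functions have the same arguments as the true ones and obey the same bounds. We call them *accurate* if

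$$\|\hat m_0-m_0\|\le\gamma_nn^{-\alpha_0},\qquad \|\hat f_j-f_j\|\le\gamma_nn^{-\alpha_j}\quad(1\le j\le J),\tag{2}$$

and the errors in $m_1,\sigma_0^2,\sigma_1^2$ are at most $\gamma_n$. Thus (2) expresses errors of order $o(n^{-\alpha_j})$, and $\alpha_j=0$ corresponds to mere consistency.

Let $P$ be a reference law satisfying Assumptions 1–4, and treat its nuisance functions as the fits. Let $\mathcal P_n$ contain the laws $Q$ that satisfy those assumptions, with $2L$ in place of $L$, and for which these fits are accurate. The minimax risk is

$$R_n=\inf_{\tilde\tau}\ \sup_{Q\in\mathcal P_n}\ n\,E_Q\{\tilde\tau-\tau(Q)\}^2 .$$

The estimator may use $P$, the sets $F_j$ and the error bounds.

## 3. Graphical Criteria

### 3.1 The Efficiency Bound

Two indices $j,j'\in\{0,\dots,J\}$ are *linked* if $F_j\cap F_{j'}$ contains a continuous coordinate. A *cluster* is a nonempty set of indices that is connected through links among its own members.

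For any nonempty index set $S$, let $F_S=\bigcup_{j\in S}F_j$ and

$$w(S)=\max\Big\{\sum_{j\in S}\alpha_jy_j:\ 0\le y_j\le1,\ \ \sum_{j\in S:\,v\in F_j}y_j\le2\ \text{ for each continuous }v\Big\}.\tag{3}$$

A cluster $C$ is **slow** if $w(C)<1/2$. For a linked pair, $w=\alpha_j+\alpha_{j'}$, so slowness is failure of the usual product-rate condition. For larger clusters $w$ can fall below the sum of the exponents, because several errors can concentrate on the same small set.

Define two closed subspaces of $L^2(\mu)$.

- $\mathcal H_X$ is spanned by the constants and the functions of $x_{F_C}$, over slow clusters with $0\notin C$.
- $\mathcal H_Y$ is spanned by the functions of $x_{F_C}$, over slow clusters with $0\in C$.

At the reference law, put

$$u=\frac Dq(m_1-m_0-\tau),\qquad \lambda=\frac{1-D\pi_a}{\sigma_0^2}.$$

Let $u^*$ minimize $E(u-g)^2$ over $g\in\mathcal H_X$. Let $h^*$ minimize $E[\lambda\{D/(q\lambda)-h\}^2]$ over $h\in\mathcal H_Y$. Define

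$$\phi=u^*+\frac{DA}{q\pi_a}(Y-m_1)-\frac{(1-A)h^*}{\sigma_0^2}(Y-m_0).\tag{4}$$

Its three terms are centered and uncorrelated, with variances

$$B_X=E[u^{*2}],\qquad B_1=q^{-2}E[D\sigma_1^2/\pi_a],\qquad B_0=E[\lambda h^{*2}].$$

**Theorem 1.** *For all sets $F_0,\dots,F_J$, every $P$ satisfying Assumptions 1–4 and all exponents $\alpha_j\ge0$,*

$$\lim_{n\to\infty}R_n=B_\tau(\alpha):=B_X+B_1+B_0.$$

In effect, each slow cluster behaves as a single unknown function of all its variables. A slow cluster containing the outcome regression makes that regression behave as if it depended on additional variables, possibly including $D$.

If every exponent lies in $[1/4,1/2)$, the slow clusters are the singletons. In the unstructured model, (4) is then the efficient influence function of Li et al. (2023).

### 3.2 When External Outcomes Help

Consider paths of linked indices from $0$ to some $j$ with $D\in F_j$. The length of a path is the sum of its exponents, including both ends. Let $\ell$ be the least length, with $\ell=\infty$ if there is no path. Let $R_n^-$ be the minimax risk among estimators that receive the fits but do not otherwise use external outcomes.

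**Theorem 2.** *In the setting of Theorem 1, suppose that $\alpha_0<1/2$ and that $\pi_a(z)$ and $\sigma_0^2(1,z)$ depend only on $z_{F_0}$. Then*

$$R_n^-\to B_X+B_1+B_0^{rct},\qquad B_0^{rct}=q^{-2}E[D\sigma_0^2/(1-\pi_a)].$$

*If $\ell<1/2$, then $B_0=B_0^{rct}$. If $\ell\ge1/2$, then $B_0<B_0^{rct}$.*

Under these conditions, the graph and the exponents alone decide whether external outcomes help.

### 3.3 Directed Selection Diagrams

Take a fully observed directed acyclic diagram with root $D$ and childless outcome, and let the $f_j$ be its conditional densities. Define $R_n^{dag}$ like $R_n$, but require the factors of $Q$ to be conditional densities too. Then $R_n^{dag}\le R_n$, so variance $B_\tau(\alpha)$ is always attainable.

Call a cluster *rooted* if it consists of the outcome together with continuous covariates that each have a child in the cluster. Define $B_0^{\to}$ like $B_0$, using only rooted slow clusters.

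**Proposition 1.** *Under Assumptions 1–4:*

1. *If the parents of each covariate are pairwise adjacent and $\alpha_1=\dots=\alpha_J$, then $R_n^{dag}\to B_\tau(\alpha)$.*
2. *For any such directed acyclic diagram, if $m_1-m_0$ is constant under $P$, then*
$$B_1+B_0^{\to}\le\liminf R_n^{dag}\le\limsup R_n^{dag}\le B_1+B_0.$$
*The two sides agree if all covariates are continuous and the children of each covariate, including the outcome, are pairwise adjacent.*

## 4. Estimation

### 4.1 An Efficient Estimator

Cut each continuous coordinate into $2^k$ equal intervals. Together with the discrete levels, this gives $K$ cells of $\mu$-measure $1/K$. A *step function* is constant on cells, and $E_k$ denotes averaging within cells under $\mu$. Choose $k\to\infty$ so that $K^2\gamma_n\to0$.

Let $\hat p,\hat q,\hat u,\hat\lambda$ be the plug-in versions of $p,q,u,\lambda$, computed from the fits alone. Write $\mathbb P_n$ for the sample average and $\omega=(1-A)/(1-D\pi_a)$.

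**Step 1.** Let $\hat\tau_{rct}$ be the average over trial participants (zero if there are none) of

$$\hat\chi=\hat m_1-\hat m_0+\frac{A}{\pi_a}(Y-\hat m_1)-\frac{1-A}{1-\pi_a}(Y-\hat m_0).$$

**Step 2.** Form two weighted tables. For $x$ in cell $\Omega$, let

$$\hat G(x)=K\,\mathbb P_n\frac{1\{X\in\Omega\}}{\hat p(X)},\qquad \hat N(x)=K\,\mathbb P_n\frac{1\{X\in\Omega\}\,\omega\,(Y-\hat m_0)}{\hat p(X)},$$

and put $\tilde G=\max(\hat G,1/2)$.

**Step 3.** Solve two finite weighted least squares problems under $\mu$. Project $\hat u$ onto the step functions in $\mathcal H_X$ with weight $\hat p$, giving $\hat u^*$. Project $d/(\hat q\hat\lambda)$ onto the step functions in $\mathcal H_Y$ with weight $\hat p\hat\lambda$, giving $\hat h^*$. Set

$$\hat c=E_k\{\hat p(\hat u-\hat u^*)\},\qquad \hat b=E_k\{\hat p(d/\hat q-\hat\lambda\hat h^*)\}.$$

**Step 4.** Report

$$\hat\tau=\hat\tau_{rct}-\langle\hat c,\log\tilde G\rangle+\langle\hat b,\hat N/\tilde G\rangle.\tag{5}$$

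The logarithm and the ratio cancel every product of nuisance errors whose indices do not form a cluster. The contrasts $\hat c$ and $\hat b$ cancel the slow clusters, and the remaining clusters are negligible. Because randomization centers $\hat\tau_{rct}$, the grid only has to approximate the best variance reduction. No rate of approximation, and hence no smoothness, is needed.

### 4.2 Inference

With estimated nuisance functions we cross-fit (Chernozhukov et al., 2018). Split the sample into a fixed number of equal folds, compute (5) on each fold using fits from the others, and average. Let $\hat B$ be the sample variance of the fold-specific values

$$\hat\phi=\frac{D(\hat\chi-\hat\tau_{rct})}{\hat q}-\frac{\hat c}{\hat p}+\frac{\hat b}{\hat p}\,\omega\,(Y-\hat m_0).$$

**Theorem 3.** *Let the data come from a law $P$ satisfying Assumptions 1–4, and let the fits be accurate with probability tending to one. No fit of $\sigma_1^2$ is needed. Then the cross-fitted estimator satisfies*

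$$\sqrt n(\hat\tau-\tau)=\sqrt n\,\mathbb P_n\phi+o_p(1)\ \xrightarrow{d}\ N\{0,B_\tau(\alpha)\},$$

*and $\hat B\to B_\tau(\alpha)$ in probability. Hence Wald intervals based on $\hat B$ are asymptotically valid.*

## 5. Examples

In this section $\pi_a$ is constant and all conditional variances equal $\sigma^2$.

### 5.1 A Chain of Covariates

Let $Z_1,\dots,Z_J$ be disjoint blocks of continuous covariates and put $Z_0=D$. Take $F_j=(Z_{j-1},Z_j)$, $F_0=Z_J$ and a common exponent $\alpha<1/2$.

Let $s\le J+1$ be the largest integer with $s\alpha<1/2$. Then $\mathcal H_Y$ consists of the functions of $(Z_{J-s+1},\dots,Z_J)$. By the Markov property,

$$B_0=\frac{\sigma^2}{q^2}\,E\left[\frac{\pi_{d,s}^2}{1-\pi_a\pi_{d,s}}\right],\qquad \pi_{d,s}=\Pr(D=1\mid Z_{J-s+1}).$$

As $\alpha$ falls below $1/4,1/6,\dots,1/(2J+2)$, the effective study propensity score moves one block closer to $D$. By Jensen's inequality, the bound rises strictly whenever that score changes.

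For $J=2$ the dependence between the covariates is unrestricted. The model says only that enrollment depends on $Z_1$ and the control mean depends on $Z_2$. There are three regimes.

| Common exponent | Effective study propensity score | Gain from external outcomes |
|---|---|---|
| $1/4\le\alpha<1/2$ | $\Pr(D=1\mid Z_2)$ | the classical gain |
| $1/6\le\alpha<1/4$ | $\Pr(D=1\mid Z_1)$ | positive, and smaller unless the two scores agree |
| $\alpha<1/6$ | $D$ | none |

### 5.2 SMA Example

The spinal muscular atrophy analysis of Valancius et al. (2023) has 159 trial patients allocated 2:1 and 48 external controls. It leaves the covariate shift unrestricted. If age or baseline motor function is treated as continuous, the unstructured model has $\ell=\alpha_0+\alpha_1$.

Take these design proportions and a reference law with identical populations and a constant effect. The bound is $4.00\,\sigma^2$ when $\ell\ge1/2$ and $5.86\,\sigma^2$ otherwise. This diagram has no intermediate step, so the whole 32% reduction depends on the product-rate condition. The calculation is asymptotic and is not a reanalysis of the data.

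## 6. Discussion

A selection diagram determines more than whether external controls are exchangeable. Through the linear program (3), its factorization also determines how nuisance errors combine, and therefore what the external controls are worth.

The results have limits. The graph is fixed and fully observed, and the two sample sizes are of the same order. The analyst must supply valid error rates, and overstating them can introduce bias. The lower bound uses rapidly oscillating functions, so known smoothness could permit a smaller variance. The table in (5) grows exponentially with dimension, and we make no claim about small samples. For directed models outside the two exact cases of Proposition 1, the minimax constant remains open.

## Supporting Information

### S.1 Preliminaries

Constants hidden in $\lesssim$ depend only on the coordinate spaces, the sets $F_j$ and $L$.

Under the product measure $\mu$, both $\mathcal H_X$ and $\mathcal H_Y$ are finite orthogonal sums of Hoeffding components, so they are closed. The operator $E_k$ preserves each space and converges strongly to the identity. Step functions are therefore dense in each.

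Feasible points of (3) remain feasible when restricted to a subset or extended by zeros. Hence $w$ is monotone, and

$$w(S_1\cup\dots\cup S_r)\le w(S_1)+\dots+w(S_r).\tag{6}$$

We use two published results.

*Finner's inequality* (Finner, 1992). On a product probability space, let $g_j\ge0$ depend only on the coordinates in $F_j$. Let $\theta_j\ge0$ satisfy $\sum_{j:v\in F_j}\theta_j\le1$ for every coordinate $v$. Then $\int\prod_jg_j^{\theta_j}\le\prod_j(\int g_j)^{\theta_j}$.

*The local asymptotic minimax theorem* (van der Vaart, 1998, Theorem 8.11). Let $\{P_t\}$ be differentiable in quadratic mean at $0$ with nonzero score $s$, and let $\tau(P_t)$ have derivative $\dot\tau$ at $0$. Then every estimator sequence satisfies

$$\sup_{T<\infty}\ \liminf_n\ \sup_{|t|\le T/\sqrt n}nE_{P_t}\{\tilde\tau-\tau(P_t)\}^2\ge\dot\tau^2/E[s^2].\tag{7}$$

### S.2 Products of Errors

**Lemma 1.** *Let $\delta_j(x_{F_j})$ satisfy $|\delta_j|\lesssim1$ and $\|\delta_j\|\lesssim\gamma_nn^{-\alpha_j}$. For nonempty $S$ and large $n$,*

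$$\int\prod_{j\in S}|\delta_j|\,d\mu\lesssim\gamma_nn^{-w(S)}.$$

**Proof.** Choose a maximizer $y$ in (3) with $\sum_jy_j\ge1$. This is possible because, if the sum is smaller, raising one coordinate until the sum is 1 preserves feasibility and does not lower the objective. Since $y_j\le1$, we have $|\delta_j|\lesssim|\delta_j|^{y_j}$.

Fix the discrete coordinates, which inflates each norm by at most a constant. Apply Finner's inequality in the continuous coordinates, with $g_j=\delta_j^2$ and $\theta_j=y_j/2$. The integral is $\lesssim\prod_j\|\delta_j\|^{y_j}\lesssim\gamma_nn^{-w(S)}$. $\square$

**Lemma 2.** *Let the fits be accurate for a law with density $p$ and control regression $m_0$. Put*

$$G=E_k(p/\hat p),\qquad N=E_k\{(m_0-\hat m_0)p/\hat p\},\qquad\theta=K\gamma_n.$$

*For large $n$, $|G-1|+|N|\lesssim\theta$. Moreover, there are step functions $g\in\mathcal H_X$ and $h\in\mathcal H_Y$ such that, on every cell,*

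$$|\log G-g|+|N/G-h|\lesssim\theta n^{-1/2}.$$

**Proof.** Let $\delta_j=f_j/\hat f_j-1$ for $j\ge1$. Let $\delta_0=t(m_0-\hat m_0)$, where $t\in[-1,1]$ is an auxiliary parameter. Then $p/\hat p=\kappa\prod_{j\ge1}(1+\delta_j)$ for a constant $\kappa=1+O(\gamma_n)$. Define

$$\Gamma_S=E_k\prod_{j\in S}\delta_j,\qquad G_S=E_k\prod_{j\in S}(1+\delta_j)=1+\sum_{\emptyset\ne S'\subseteq S}\Gamma_{S'}.$$

Cells have measure $1/K$, so Lemma 1 gives $|\Gamma_S|\lesssim\theta n^{-w(S)}$ for nonempty $S$. This proves the first claim.

Since $\theta\to0$, the logarithmic series for $G_S$ converges absolutely. Grouping its terms by the union of their index sets gives $\log G_S=\sum_{\emptyset\ne C\subseteq S}\Phi_C$, where

$$\Phi_C=\sum_{r\ge1}\frac{(-1)^{r-1}}r\sum_{\substack{S_1,\dots,S_r\neq\emptyset\\ S_1\cup\dots\cup S_r=C}}\Gamma_{S_1}\cdots\Gamma_{S_r}.\tag{8}$$

Each $\Phi_C$ is a step function of $x_{F_C}$. By (6), the absolute values of the terms in (8) sum to at most

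$$n^{-w(C)}\sum_{r\ge1}(\text{const}\cdot\theta)^r\lesssim\theta n^{-w(C)}.$$

Next, $\Phi_C=0$ unless $C$ is a cluster. Indeed, Möbius inversion gives

$$\Phi_C=\sum_{S\subseteq C}(-1)^{|C\setminus S|}\log G_S.$$

Suppose that $C$ splits into nonempty parts $C_1,C_2$ with no link between them. Within a cell the discrete coordinates are constant and the continuous ones are independent. Hence $\log G_S=\log G_{S\cap C_1}+\log G_{S\cap C_2}$, and the alternating sum of each of these two terms vanishes.

Finally,

$$\log G=\log\kappa+\sum_{C\not\ni0}\Phi_C,\qquad \frac NG=\partial_t\log G_{\{0,\dots,J\}}\Big|_{t=0}=\sum_{C\ni0}\partial_t\Phi_C\Big|_{t=0},$$

where both sums run over clusters. The derivative keeps the terms of (8) in which exactly one $S_i$ contains $0$, so it obeys the same bound.

Let $g$ be $\log\kappa$ plus the slow terms of the first sum, and let $h$ be the slow terms of the second. Every other cluster has $w(C)\ge1/2$. $\square$

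### S.3 The Upper Bound and Proof of Theorem 3

**Lemma 3.** *Let $\mathcal H$ be $\mathcal H_X$ or $\mathcal H_Y$. Let $\nu_n\to\nu$ and $v_n\to v$ in $L^2(\mu)$, all uniformly bounded, with the weights $\nu_n,\nu$ uniformly bounded away from zero. Let $v^*$ be the $\nu$-weighted projection of $v$ onto $\mathcal H$. Let $v_n^*$ be the $\nu_n$-weighted projection of $v_n$ onto the step functions in $\mathcal H$. If $k\to\infty$, then*

$$E_k\{\nu_n(v_n-v_n^*)\}\to\nu(v-v^*)\quad\text{in }L^2(\mu).$$

**Proof.** By dominated convergence, $r_n=\nu_n(v_n-E_kv^*)-\nu(v-v^*)\to0$ in $L^2(\mu)$. The function $e_n=v_n^*-E_kv^*$ is a step function in $\mathcal H$. The two sets of normal equations give $\int\nu_ne_n^2\,d\mu=\langle r_n,e_n\rangle$, so $e_n\to0$. Now apply the contraction $E_k$ to the identity

$$\nu_n(v_n-v_n^*)=\nu(v-v^*)+r_n-\nu_ne_n.\qquad\square$$

**Lemma 4.** *Let $Q_n$ satisfy Assumptions 1–4 with a common constant, and let nonrandom fits be accurate for $Q_n$. Suppose that both the fits and the nuisance functions of $Q_n$ converge in $L^2(\mu)$ to those of $P$. Then*

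$$\hat\tau-\tau(Q_n)=(\mathbb P_n-Q_n)\phi+\varepsilon_n,\qquad E_{Q_n}\varepsilon_n^2=o(1/n).$$

*The same holds if (5) is computed from a fixed fraction of the sample.*

**Proof.** Lemma 3 gives, in $L^2(\mu)$,

$$\hat c\to p(u-u^*),\qquad\hat b\to p(d/q-\lambda h^*).\tag{9}$$

In particular, $\|\hat c\|$ and $\|\hat b\|$ are bounded.

*Bias.* Under $Q_n$, the tables $\hat G,\hat N$ have the means $G,N$ of Lemma 2. By the normal equations, $\hat c$ is orthogonal to the step functions in $\mathcal H_X$, and $\hat b$ to those in $\mathcal H_Y$. Therefore

$$|\langle\hat c,\log G\rangle|+|\langle\hat b,N/G\rangle|=O(\theta n^{-1/2})=o(n^{-1/2}).$$

*Linearization.* Put $U=|\hat G-G|+|\hat N-N|$. We claim that

$$|\log\tilde G-\log G-(\hat G-G)|+|\hat N/\tilde G-N/G-(\hat N-N)|\lesssim U^2+\theta U.$$

For the first term, use Taylor's theorem and $|G-1|\lesssim\theta$ when $\hat G\ge1/2$. Otherwise that term is bounded and $U\ge1/4$ for large $n$. For the second term, write the difference as $(\hat N-N)(1/\tilde G-1)+N(1/\tilde G-1/G)$ and use $|N|\lesssim\theta$.

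The summands in each table entry are $O(K)$ and have second moment $O(K)$. Thus $EU^2\lesssim K/n$ and $EU^4\lesssim K^4/n^2$. By Cauchy–Schwarz, the resulting error in (5) has second moment

$$O(K^4/n^2+K^3\gamma_n^2/n)=o(1/n),$$

because $K^2\gamma_n\to0$ and hence $K=n^{o(1)}$.

*The linear part.* Randomization gives $E_{Q_n}[\hat\chi\mid D=1]=\tau(Q_n)$. Put $q_n=Q_n(D=1)$. As a bounded ratio of averages of bounded variables, $\hat\tau_{rct}$ satisfies

$$\hat\tau_{rct}-\tau(Q_n)=\mathbb P_n[D\{\hat\chi-\tau(Q_n)\}]/q_n$$

up to an error with second moment $O(n^{-2})$. Since $\hat c,\hat b$ are step functions, the three linear terms add to $(\mathbb P_n-Q_n)\phi_n$, where

$$\phi_n=\frac{D\{\hat\chi-\tau(Q_n)\}}{q_n}-\frac{\hat c}{\hat p}+\frac{\hat b}{\hat p}\,\omega\,(Y-\hat m_0).$$

By (9), boundedness and the identity $\lambda\omega=(1-A)/\sigma_0^2$, we have $E_{Q_n}(\phi_n-\phi)^2\to0$. Using a fixed fraction of the sample changes only constants. $\square$

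**Upper bound in Theorem 1.** Use the nuisance functions of $P$ as fits and take any sequence $Q_n\in\mathcal P_n$. For each value of $A$, the function $\phi$ is affine in $Y$ with coefficients in $L^2(\mu)$. The density of $X$ and the first two conditional moments of $Y$ converge boundedly in measure. Hence $\operatorname{Var}_{Q_n}\phi\to B_\tau(\alpha)$, and Lemma 4 gives $\limsup R_n\le B_\tau(\alpha)$. $\square$

**Proof of Theorem 3.** With $Q_n=P$, Lemma 4 holds along every sequence of accurate fits, and therefore uniformly over them. Apply it in each fold, conditionally on the other folds, and average. The central limit theorem gives the normal limit.

The same conditioning, with Markov's inequality, gives $\mathbb P_n(\hat\phi-\phi)^2=o_p(1)$. The law of large numbers then shows that $\hat B$ is consistent. $\square$

### S.4 The Lower Bound

Put

$$e_0=(1-A)(Y-m_0)/\sigma_0^2,\qquad e_1=A(Y-m_1)/\sigma_1^2.$$

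The laws $P_t$ below need not satisfy Assumptions 2 and 3. For them, $\tau$ is defined by (1).

**Lemma 5.** *Let $g\in\mathcal H_X$ and $h\in\mathcal H_Y$ be step functions on a fixed grid, and let $h_1(z)$ be bounded. There is a family $\{P_t\}$, defined for small $|t|$ and not depending on $n$, with two properties.*

*(a) It is differentiable in quadratic mean at $P_0=P$, with*

$$s=g-Eg+he_0+h_1e_1,\qquad\dot\tau=E[ug]+E[D(h_1-h)]/q.$$

*(b) For each $T$, all large $n$, all $|t|\le T/\sqrt n$ and every estimator $\tilde\tau$ with values in $[-1,1]$,*

$$E_{P_t}\{\tilde\tau-\tau(P_t)\}^2\le\sup_{Q\in\mathcal P_n}E_Q\{\tilde\tau-\tau(Q)\}^2.$$

**Proof.** *Step 1: product terms.* The indicator of a cell of $x_{F_C}$ is a product of functions of the $x_{F_j}$, $j\in C$. We can therefore write finite sums

$$g=\text{const}+\sum_{i:\,0\notin C_i}g_i,\qquad h=\sum_{i:\,0\in C_i}g_i,\qquad g_i=\prod_{j\in C_i}g_{ij}(x_{F_j}),$$

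where each $C_i$ is a slow cluster and each $g_{ij}$ is bounded.

*Step 2: signs and rare sets.* Fix $n$ and $|t|\le T/\sqrt n$. For a given $i$, let $v$ range over the continuous coordinates in $F_{C_i}$. Linear programming duality for (3) gives $\beta_{ij},\rho_{iv}\ge0$ with

$$\beta_{ij}+\sum_{v\in F_j}\rho_{iv}\ge\alpha_j\quad(j\in C_i),\qquad\sum_{j\in C_i}\beta_{ij}+2\sum_v\rho_{iv}=w(C_i).\tag{10}$$

Choose a spanning tree of the links in $C_i$. To each tree edge $\{j,j'\}$ attach a sign $\pm1$, read from one binary digit of a continuous coordinate in $F_j\cap F_{j'}$. Let $\xi_{ij}$ be the product of the signs on the edges at $j$.

Let $I_{iv}$ indicate that $\lceil2\rho_{iv}\log_2n\rceil$ specified digits of $x_v$ are all zero. Its $\mu$-mean $\bar I_{iv}$ lies between $n^{-2\rho_{iv}}/2$ and $n^{-2\rho_{iv}}$.

Use distinct digits for all signs and indicators, across all $i$, and place them beyond position $M$. They are then independent under $\mu$.

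Choose $t_{ij}=\pm\zeta_in^{-\beta_{ij}}$, with $\zeta_i\ge0$, so that

$$\prod_{j\in C_i}t_{ij}\prod_v\bar I_{iv}=t.\tag{11}$$

By (10), $\zeta_i^{|C_i|}=O(n^{w(C_i)-1/2})$. Since $C_i$ is slow, $\zeta_i=o(\gamma_n)$. Define

$$\Delta_j=\sum_{i:\,j\in C_i}t_{ij}\,g_{ij}\,\xi_{ij}\prod_{v\in F_j}I_{iv}.$$

This is a function of $x_{F_j}$. By (10), uniformly in $M$ and $t$,

$$\sup|\Delta_j|=o(\gamma_n),\qquad\|\Delta_j\|=o(\gamma_nn^{-\alpha_j}).\tag{12}$$

*Step 3: laws in the model.* Let $Q_M$ have density with respect to $P$ proportional to

$$\Lambda_M=(1+th_1e_1)(1+\Delta_0e_0)\prod_{j=1}^J(1+\Delta_j).$$

This is positive for large $n$. We have $e_0e_1=0$, and both $e_0$ and $e_1$ have mean zero given $(X,A)$. Therefore $Q_M$ has the same randomization as $P$, factors $f_j(1+\Delta_j)$, control regression $m_0+\Delta_0$ and treated regression $m_1+th_1$. Its conditional variances differ from those of $P$ by $o(\gamma_n)$ uniformly. By (12), for large $n$ we have $Q_M\in\mathcal P_n$ for every $M$.

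*Step 4: let $M\to\infty$ with $n$ fixed.* Suppose that $\eta_M$ are uniformly bounded functions of the digits beyond position $M$, with common $\mu$-mean $\bar\eta$. Then $\int\eta_M\varphi\,d\mu\to\bar\eta\int\varphi\,d\mu$ for every integrable $\varphi$. This holds exactly for step functions once $M$ is large, and in general by density. Conditioning on $X$ gives the same statement for $P$-integrable functions of $O$.

Expand $(1+\Delta_0e_0)\prod_{j\ge1}(1+\Delta_j)$. In each monomial, every index $j$ selects either $1$ or a single term $i$ of $\Delta_j$. Suppose that some $i$ is selected by a nonempty proper subset of $C_i$. Then an edge of its tree leaves that subset. The corresponding sign occurs exactly once, so the digit part of the monomial has mean zero.

The surviving monomials correspond to sets $\mathcal I$ of terms whose clusters are pairwise disjoint. In them, every sign is squared. Put $\tilde g_i=g_ie_0$ if $0\in C_i$, and $\tilde g_i=g_i$ otherwise. By (11), $E[\Lambda_M\varphi]\to E[\Lambda^{(t)}\varphi]$ for every $P$-integrable $\varphi$, where

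$$\Lambda^{(t)}=(1+th_1e_1)\sum_{\mathcal I}t^{|\mathcal I|}\prod_{i\in\mathcal I}\tilde g_i.\tag{13}$$

Define $P_t$ by normalizing (13). It is a polynomial in $t$ with constant term 1 and bounded coefficients that do not depend on $n$. This gives differentiability in quadratic mean with the stated score. To first order in $t$, the law of $X$ is tilted by $tg$, and the two regressions move by $th$ and $th_1$. The randomization is unchanged. This proves (a).

The densities of $Q_M^{\otimes n}$ with respect to $P^{\otimes n}$ are bounded in $M$. Their integrals against product functions converge to those under $P_t^{\otimes n}$. By density, the same holds against all of $L^1(P^{\otimes n})$. Also $\tau(Q_M)\to\tau(P_t)$ by (1). The risk of any bounded estimator at $Q_M$ therefore converges to its risk at $P_t$, which proves (b). $\square$

**Lower bound in Theorem 1.** Clipping an estimator to $[-1,1]$ cannot increase its risk. Lemma 5 and (7) give

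$$\liminf R_n\ge\dot\tau^2/E[s^2].$$

Take $h_1=\sigma_1^2/(q\pi_a)$, and let the step functions $g$ and $h$ tend to $u^*$ and $-h^*$. Since $\mathcal H_X$ contains the constants, $Eu^*=0$, and so $s\to\phi$ in $L^2(P)$.

The normal equations give $E[uu^*]=B_X$ and $E[Dh^*]/q=B_0$. Thus $\dot\tau$ and $E[s^2]$ both tend to $B_\tau(\alpha)$, and $\liminf R_n\ge B_\tau(\alpha)$. $\square$

### S.5 Proof of Theorem 2

Let $\phi^-$ be (4) with $h^*$ replaced by $D/(q\lambda)$. Its variance is $B_X+B_1+B_0^{rct}$.

With $\hat b=0$, the estimator (5) uses no external outcome, and the proof of Lemma 4 gives it influence function $\phi^-$. This proves the upper bound on $R_n^-$.

For the lower bound, note that (13) is affine in $e_0$. Deleting external outcomes replaces $e_0$ by $De_0$ in the likelihood and leaves $\dot\tau$ unchanged. Choose $g$ and $h_1$ as before, and let $h$ tend to $-\sigma_0^2(1,z)/[q\{1-\pi_a(z)\}]$. This function lies in $\mathcal H_Y$, because it depends only on $z_{F_0}$ and $\{0\}$ is slow. The score tends to $\phi^-$ and $\dot\tau$ tends to its variance, so (7) gives the matching bound.

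Next, by Pythagoras' theorem,

$$B_0^{rct}-B_0=\min_{h\in\mathcal H_Y}E[\lambda\{D/(q\lambda)-h\}^2].$$

The function $d/(q\lambda)$ depends only on $(d,z_{F_0})$. It is zero at $d=0$ and positive at $d=1$. It therefore belongs to $\mathcal H_Y$ exactly when some slow cluster $C\ni0$ has $D\in F_C$.

A path of length below $1/2$ is such a cluster, since $w$ is at most the sum of the exponents.

Conversely, inside such a cluster take a path with the fewest indices from $0$ to a factor containing $D$. Its nonconsecutive members are unlinked, so each continuous coordinate occurs in at most two of its sets $F_j$. Then $y\equiv1$ is feasible in (3), and the path's length equals its value of $w$. By monotonicity this is below $1/2$. $\square$

### S.6 Proof of Proposition 1

The upper bounds follow from Theorem 1. In part 2, $u=0$ and hence $B_X=0$.

*Part 1.* Any positive density that factorizes over the families of this diagram also factorizes into its conditional densities. To see this, normalize the factor of the last node in a topological order. Its parents are pairwise adjacent, so the normalizer can be absorbed into the factor of its last parent. Then continue backward.

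By (12), the density of $X$ under $Q_M$ differs from $p$ by $o(\gamma_nn^{-\alpha_1})$ in $L^2(\mu)$ and by $o(1)$ uniformly. Positivity gives the same bounds for every conditional density. Thus the laws $Q_M$ lie in the directed neighborhood, and the lower bound applies unchanged.

*Part 2.* Run Lemma 5 with $g=0$ and rooted clusters only. For the spanning tree, join each covariate $v$ to one of its children in the cluster, and read that edge's sign from $x_v$. Every term of $\Delta_v$ then contains a mean-zero digit of $x_v$.

Consequently $\bar\Delta_v=\int f_v\Delta_v\,dx_v$ tends to zero pointwise and boundedly as $M\to\infty$. It also satisfies (12). Use the conditional densities

$$f_v(1+\Delta_v)/(1+\bar\Delta_v).$$

They lie in the directed neighborhood and have the same limit (13). Applying (7) as before gives the lower bound $B_1+B_0^{\to}$.

Under the final hypothesis, linked nodes are adjacent, and the factor of the root $D$ is linked to nothing. Suppose that a cluster containing the outcome has a covariate with no child in the cluster. A shortest path in the diagram between these two nodes, within the cluster, points into both of its ends. It therefore contains a covariate with two nonadjacent children, which is a contradiction. Every cluster containing the outcome is thus rooted, and $B_0^{\to}=B_0$. $\square$

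## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46, 2623–2656.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20, 1893–1901.

Friedgut, E. and Kahn, J. (1998). On the number of copies of one hypergraph in another. *Israel Journal of Mathematics* 105, 251–256.

Friedli, S. and Velenik, Y. (2017). *Statistical Mechanics of Lattice Systems*. Cambridge University Press.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

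Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Kopp-Schneider, A., Calderazzo, S. and Wiesenfarth, M. (2020). Power gains by using external information in clinical trials are typically not possible when requiring strict type I error control. *Biometrical Journal* 62, 361–374.

Li, X., Miao, W., Lu, F. and Zhou, X.-H. (2023). Improving efficiency of inference in clinical trials with external control data. *Biometrics* 79, 394–403.

Liu, L., Mukherjee, R. and Robins, J. M. (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.

Nabi, R., Guo, A. and Liu, L. (2026). Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602.

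Phung, T. and Shpitser, I. (2026). A characterization of the orthocomplement of the tangent space of semiparametric Markov models. arXiv:2607.23439.

Robins, J. M., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research* 21(188), 1–86.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48, 1514–1538.

Valancius, M., Pang, H., Zhu, J., Cole, S. R., Jonsson Funk, M. and Kosorok, M. R. (2023). A causal inference framework for leveraging external controls in hybrid trials. arXiv:2305.08969.

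van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Xu, Z., Shojaie, A. and Witten, D. (2026). Efficient borrowing from external data under exchangeability of conditional functionals. arXiv:2612.41554.
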